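\documentclass[11pt]{article}

\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Reg}{Reg}

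\title{Min-Max Optimization with Bounded Relative Coupling:\\
\Large The Gain from Asymmetry and the Price of Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained, smooth, strongly convex-concave games with condition number $\kappa$ in which, at almost every point, the interaction between the players is at most $\tau$ times the geometric mean of their own curvatures. For fixed $\tau$, the quadratic games of this class can be solved with $O(\sqrt{\kappa}\log(\kappa/\varepsilon))$ gradient evaluations. We prove that this rate does not extend to nonlinear games: in high dimension, every deterministic first-order method needs $\Omega(\kappa^{1/(1+\cos\theta)}\log(1/\varepsilon))$ evaluations, where $\theta=\arctan\tau$. The exponent exceeds $1/2$ for every $\tau>0$ and tends to $1$ as $\tau$ grows. Hence, in contrast to convex minimization, nonlinear instances are polynomially harder than all quadratic instances obeying the same Hessian bounds.

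We also give a method that converges globally on the whole class with $O(\kappa^{1/2+O(\tau^2)}\log(1/\varepsilon))$ evaluations. For $\tau\le 1$ the dimension-free deterministic complexity is therefore $\kappa^{1/2+\Theta(\tau^2)}\log(1/\varepsilon)$, and Nesterov's rate is attainable exactly when $\tau=O(1/\sqrt{\log\kappa})$. The method treats the two players differently. For every sufficiently small fixed $\tau>0$, its worst-case cost is polynomially lower than that of any method moving in the span of the past joint gradients, however long the history it keeps.
\end{abstract}

\section{Introduction}

Most algorithms for the problem $\min_x\max_y f(x,y)$ see the game only through the operator $F(z)=(\nabla_x f(z),-\nabla_y f(z))$, where $z=(x,y)$. Gradient Descent/Ascent, Extra-Gradient and Optimistic Gradient Descent are of this kind. So are the ``historical'' methods that Anagnostides and Panageas \cite{AP} studied through their transfer functions. If every point at which $F$ is evaluated counts as an iterate, all of these methods obey
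\begin{equation}\label{eq:symmetric}
 z_{k+1}\in z_0+\spn\{F(z_0),\dots,F(z_k)\}.
\end{equation}
We call such methods \emph{symmetric}, since both players use the same coefficients.

Breaking the symmetry can help. For bilinear games, \cite{AP} compared alternating and simultaneous optimistic updates exactly, and asked for an analysis of asymmetric dynamics beyond linear landscapes. For quadratic games, Shugart and Altschuler \cite{SA} showed that asymmetric methods beat all symmetric ones by a constant factor, and asked whether larger gaps occur for general objectives. In smooth strongly convex minimization, quadratics are the hardest instances up to constants, so a calculation on linear dynamics predicts the optimal complexity. It is natural to ask whether the same is true here:

\begin{quote}
\textit{How much can be gained by treating the two players differently, and does the gain computed on quadratic games survive on nonlinear ones?}
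\end{quote}

Over all $L$-smooth, $\mu$-strongly convex-concave games only constants are at stake. Extra-Gradient needs $O(\kappa\log(1/\varepsilon))$ evaluations, where $\kappa=L/\mu$, and this order is optimal \cite{Tseng,MOP,ZHZ}. We therefore sort these games by the strength of the interaction. Let $\cG(\mu,L,\tau)$ consist of those that satisfy, almost everywhere,
\begin{equation}\label{eq:intro-coupling}
 \big\|(\nabla^2_{xx}f)^{-1/2}\,\nabla^2_{xy}f\,(-\nabla^2_{yy}f)^{-1/2}\big\|\le\tau,
 \qquad\text{and put }\theta=\arctan\tau .
\end{equation}
The \emph{relative coupling} $\tau$ does not change when either player makes a linear change of coordinates. In a quadratic game it is the gain of the best-response maps, with each player's strategy measured in its own energy norm. The value $\tau=0$ gives two independent minimization problems, while $\tau=\sqrt\kappa$ already covers all games with a strongly monotone and co-coercive operator, the setting of \cite{AP}.

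\paragraph{Our Contributions.}
Let $\cN(\kappa,\tau,\varepsilon)$ be the least number of first-order oracle calls with which a deterministic method can guarantee $\|\hat z-z^*\|\le\varepsilon\|z_0-z^*\|$ on $\cG(\mu,L,\tau)$, in every dimension. Here $z^*$ is the saddle point and $\hat z$ is the output. Our main result bounds this quantity from both sides.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0$ and $c$ such that, for all $\tau\ge0$, $\kappa\ge 21$ and $\varepsilon\in(0,1/2]$,
\[
 \frac1{84}\,\kappa^{\frac{1}{1+\cos\theta}}\log\frac1\varepsilon
 \;\le\;\cN(\kappa,\tau,\varepsilon)\;\le\;
 c\,\kappa^{\min\{1,\;\frac12+c_0\tau^2\}}\log\frac1\varepsilon .
\]
\end{theorem}

The lower exponent equals $\frac12+\frac12\tan^2(\theta/2)$. It is at least $\frac12+\tau^2/12$ when $\tau\le1$, and at least $1-1/\tau$ for every $\tau>0$.

Two benchmarks put the theorem in context; both follow from standard arguments (Section~\ref{sec:warmup}). For fixed $\tau$, the quadratic games of the class cost $O(\sqrt\kappa\log(\kappa/\varepsilon))$ calls. Symmetric methods need $\Omega(\kappa^{\gamma}\log(1/\varepsilon))$ calls already on quadratic games, where $\gamma=\pi/(2\pi-2\theta)$, and $\gamma\ge\frac12+\tau/8$ for $\tau\le1$. Comparing exponents gives the following consequences, summarized in Table~\ref{tab:summary}.

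\begin{corollary}\label{cor:main}Let $\kappa\to\infty$ and $\varepsilon\le1/\kappa$, and consider deterministic methods in unrestricted dimension.
\begin{enumerate}
\item \emph{The price of nonlinearity.} For every fixed $\tau>0$, the class $\cG(\mu,L,\tau)$ is harder than its quadratic subclass by a factor $\Omega(\kappa^{\frac12\tan^2(\theta/2)})$.
\item \emph{The gain from asymmetry.} There is an absolute constant $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0]$, every symmetric method needs $\Omega(\kappa^{\tau/16})\cdot\cN(\kappa,\tau,\varepsilon)$ calls in the worst case.
\item \emph{The threshold for acceleration.} If $\tau$ depends on $\kappa$, then $\cN(\kappa,\tau,\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ if and only if $\tau=O(1/\sqrt{\log\kappa})$.
\end{enumerate}
\end{corollary}

The first item shows that the step from linear to nonlinear landscapes is obstructed by more than proof technique. The admissible Hessians form a convex set, and every quadratic game with a Hessian in this set can be solved at the accelerated rate. Yet letting the Hessian vary within the set nearly squares the dependence on $\kappa$ when $\tau$ is a large constant. We know of no earlier separation of this kind for convex-concave games. The second item shows that part of the advantage of asymmetry does survive, globally and against symmetric methods with unlimited memory.

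We do not determine the exact exponent, and our constant $c_0$ is very large. The upper bound identifies the order of the exponent for small $\tau$; it is not meant as a practical algorithm.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|l}
\toprule
Methods & Games & Exponent of $\kappa$ & Rate $\sqrt\kappa$ attainable\\
\midrule
Symmetric & Quadratic or general & $\ge\frac12+\Omega(\tau)$ & only if $\tau=O(1/\log\kappa)$\\[2pt]
Deterministic & General & $\frac12+\Theta(\tau^2)$ & iff $\tau=O(1/\sqrt{\log\kappa})$\\[2pt]
Deterministic & Quadratic & $\frac12$ & if $\tau=O(1)$\\
\bottomrule
\end{tabular}
\caption{Dimension-free cost per digit of accuracy under relative coupling $\tau$. The exponents are stated for $\tau\le1$. The middle row is Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\paragraph{Technical Overview.}
Both bounds come from an effect that quadratic games lack: one player can change the \emph{curvature} faced by the other.

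The classical hard instance for minimization is a chain of springs \cite{Nesterov}. Stiffer springs make it harder, and smoothness limits their stiffness. In our instance the maximizer has one variable per spring, which stiffens that spring far beyond this limit. We restore smoothness by taking a Moreau envelope in the minimizer's variables. An envelope normally creates long-range interactions that reveal the whole chain at once. Here the springs inside the envelope are switched off until the maximizer activates them, so each query still reveals only one link.

For the upper bound we show that the same effect accumulates slowly. Suppose that the minimizer computes a best response while the maximizer is tied to its current position by a quadratic penalty of strength about $\Lambda\mu$. A weighted Cauchy--Schwarz argument on a two-dimensional slice shows that this response is accurate whenever $\tau^2\log\Lambda$ is small (Lemma~\ref{lem:response}). The response can be computed by solving $O(\sqrt\Lambda)$ games whose condition number is smaller by a factor of order $\Lambda$. A recursion then loses one constant factor for each factor $\Lambda=e^{\Theta(1/\tau^2)}$ in $\kappa$.

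\paragraph{An illustrative example.}
The exponent of the lower bound can be read off a game with one variable per player. For $d,t>0$ and $\sigma\in(0,1)$, let $W(d,t)=d^{1+\sigma}t^{1-\sigma}$. The following sketch is made rigorous in Section~\ref{sec:lower}.
\begin{enumerate}
\item The relative coupling of $W$ is $\sqrt{1-\sigma^2}/\sigma$ at every point, so we may take $\sigma=\cos\theta$.
\item Maximizing $W(d,t)-\mu t^2/2$ over $t$ leaves a spring $Sd^2/2$, with $S$ of order $\mu^{-(1-\sigma)/(1+\sigma)}$.
\item In a $\mu$-strongly convex chain of such springs, the solution spreads over about $\sqrt{S/\mu}$ links, which is of order $\mu^{-1/(1+\sigma)}$.
\end{enumerate}

\paragraph{Related Work.} Our results touch three lines of research.

\paragraph{Symmetric and Asymmetric Updates.}
Azizian et al.\ \cite{Azizian} related the local rates of symmetric methods to the shape of the spectrum of the Jacobian. Shugart and Altschuler \cite{SA}, whose work is the closest to ours, used Green's functions to obtain a gap of $3\sqrt3/4$ between symmetric and asymmetric methods on strongly convex-concave quadratics. Proposition~\ref{prop:symmetric} applies the technique of these papers to another shape. For the particular case of Gradient Descent/Ascent, alternation improves the complexity both locally \cite{ZWLG} and globally \cite{LCY}, but those bounds do not improve on Extra-Gradient for our class.

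\paragraph{Acceleration under Weak Interaction.}
The interaction is usually measured by $L_{xy}=\sup\|\nabla^2_{xy}f\|$. Following Lin et al.\ \cite{LJJ}, Wang and Li \cite{WL} obtained the complexity $\widetilde O(\sqrt\kappa+\sqrt{LL_{xy}}/\mu)$, with a further improvement for quadratics. Recent work on general coupling and on communication between the players includes \cite{Zindari,LRS,NC}. Lee et al.\ \cite{LRY} accelerate using separate oracles for the potential and non-potential parts of $F$. Under \eqref{eq:intro-coupling}, $L_{xy}$ can be as large as $L\sin\theta$, so any bound containing $L_{xy}/\mu$ is linear in $\kappa$ for fixed $\tau>0$. Condition \eqref{eq:intro-coupling} itself is the classical sector condition \cite{Kato} on the Jacobian of $F$. Our inner loop is an inexact accelerated proximal method \cite{MS}; ways of avoiding logarithmic overheads in such loops were developed in \cite{KG,CJJS}. Obtaining small gradients by recursive regularization is also a known idea \cite{AZ}.

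\paragraph{Lower Bounds.}
The standard lower bounds for smooth games use quadratic objectives \cite{OX,ZHZ,Ibrahim}. By Proposition~\ref{prop:quadratic}, no quadratic instance can give an exponent above $1/2$ for fixed $\tau$. We use the chain and resisting-oracle arguments of \cite{NY,Nesterov}. Smoothing a hard instance by infimal convolution appears in \cite{GN}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $r_+=\max\{r,0\}$, and $\log$ for the natural logarithm. The blocks of the Hessian of $f(x,y)$ are denoted by
\[
 \mA=\nabla^2_{xx}f,\qquad \mB=\nabla^2_{xy}f,\qquad \mC=-\nabla^2_{yy}f .
\]

\begin{definition}[Relative Coupling]
Let $f$ be a $C^1$ function whose distributional second derivatives are locally integrable. It is \emph{$\tau$-coupled} if almost everywhere $\mA\succeq0$, $\mC\succeq0$, and
\begin{equation}\label{eq:coupling}
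 2\,\xi^\top\mB v\le\tau\,\big(\xi^\top\mA\xi+v^\top\mC v\big)\qquad\text{for all }\xi,v .
\end{equation}
\end{definition}

Rescaling $\xi$ and $v$ shows that \eqref{eq:coupling} is equivalent to $(\xi^\top\mB v)^2\le\tau^2(\xi^\top\mA\xi)(v^\top\mC v)$. For invertible $\mA$ and $\mC$, this is \eqref{eq:intro-coupling}.

\begin{definition}[The Class of Games]
The class $\cG(\mu,L,\tau)$ consists of the $\tau$-coupled functions $f:\R^n\times\R^m\to\R$, for arbitrary $n$ and $m$, that have an $L$-Lipschitz gradient and satisfy $\mA\succeq\mu\mI$ and $\mC\succeq\mu\mI$ almost everywhere.
\end{definition}

For such a game $F$ is $\mu$-strongly monotone. It has a unique zero $z^*=(x^*,y^*)$, and
\begin{equation}\label{eq:error-bound}
 \|z-z^*\|\le\|F(z)\|/\mu .
\end{equation}
A deterministic first-order method is given $\mu,L,\tau$ and $z_0$. It chooses each query, and its output, as an arbitrary function of the previous answers $(f(z),\nabla f(z))$.

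\paragraph{Relation to Co-coercivity.}
The Jacobian of $F$ factors as
\begin{equation}\label{eq:factor}
 \mJ=\mS^{1/2}(\mI+\mK)\mS^{1/2},\qquad \mS=\diag(\mA,\mC),\quad \mK^\top=-\mK,\quad\|\mK\|\le\tau .
\end{equation}
Hence $\|\mJ p\|^2\le(1+\tau^2)L\,p^\top\mJ p$ for all $p$, so $F$ is co-coercive with parameter $1/((1+\tau^2)L)$. Conversely, suppose that the operator of a game is $\mu$-strongly monotone and co-coercive with parameter $1/L$. Testing its Jacobian on $p=(\xi,0)$ gives $\|\mB^\top\xi\|^2\le L\,\xi^\top\mA\xi$, so the game lies in $\cG(\mu,L,\sqrt\kappa)$.

\subsection{Operations that Preserve the Coupling}

Both halves of Theorem~\ref{thm:main} use the following closure properties, proved in Appendix~\ref{app:closure}.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] Being $\tau$-coupled is preserved by mollification and by sums. For smooth functions it is preserved by linear substitutions $(x,y)\mapsto(\mU x,\mV y)$ and by adding a smooth convex function of $x$ or a smooth concave function of $y$. A locally uniform limit of $\tau$-coupled functions with $L$-Lipschitz gradients is $\tau$-coupled and has an $L$-Lipschitz gradient.
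\item[(b)] Let $\Phi(x,u;y)$ be smooth, strongly convex in $u$, and $\tau$-coupled as a game between $(x,u)$ and $y$. Then $\min_u\Phi(x,u;y)$ is smooth and $\tau$-coupled. Its Hessian blocks are
\begin{equation}\label{eq:schur}
 \mA=\Phi_{xx}-\Phi_{xu}\Phi_{uu}^{-1}\Phi_{ux},\quad
 \mB=\Phi_{xy}-\Phi_{xu}\Phi_{uu}^{-1}\Phi_{uy},\quad
 \mC=-\Phi_{yy}+\Phi_{yu}\Phi_{uu}^{-1}\Phi_{uy},
\end{equation}
evaluated at the minimizing $u$. The symmetric statement holds for maximization over some of the maximizer's variables.
\end{enumerate}
\end{lemma}

\section{Analysis of First-Order Methods}

We begin with the two quadratic benchmarks. Section~\ref{sec:lower} proves the lower bound of Theorem~\ref{thm:main}, and Sections~\ref{sec:response} and~\ref{sec:method} prove the upper bound.

\subsection{Warm-up: Quadratic Games}\label{sec:warmup}

Damped best responses amount to preconditioning $F$ by the symmetric part of its Jacobian, a classical idea for linear systems \cite{Widlund}.

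\begin{proposition}\label{prop:quadratic}
The quadratic games in $\cG(\mu,L,\tau)$ can be solved to relative accuracy $\varepsilon\le1/2$ with $O\big((1+\tau^2)\log(2+\tau)\sqrt\kappa\log(\kappa/\varepsilon)\big)$ oracle calls.
\end{proposition}

\begin{proof}
Put $\eta=1/(1+\tau^2)$ and $\|p\|_{\mS}^2=p^\top\mS p$. By \eqref{eq:factor}, the step $z\mapsto z-\eta\mS^{-1}F(z)$ multiplies $\|z-z^*\|_{\mS}$ by at most
\[
 \sqrt{(1-\eta)^2+\eta^2\tau^2}=\sqrt{1-\eta}\le1-\eta/2 .
\]
Moreover, $\|\mS^{-1}F(z)\|_{\mS}\le\eta^{-1/2}\|z-z^*\|_{\mS}$. If $\mS^{-1}F(z)$ is computed with relative error $\sqrt\eta/4$ in this norm, the factor is therefore still at most $1-\eta/4$.

Conjugate gradients reach this error with $O(\sqrt\kappa\log(2+\tau))$ products with $\mS$. Each product costs two oracle calls, one moving only $x$ and one moving only $y$. Finally, passing between $\|\cdot\|_{\mS}$ and $\|\cdot\|$ changes the relative accuracy by a factor of at most $\sqrt\kappa$.
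\end{proof}

Queries that move only one player are not available to symmetric methods, and this costs them a power of $\kappa$.

\begin{proposition}\label{prop:symmetric}
Let $\kappa>1$ and $\gamma=\pi/(2\pi-2\theta)$. For every $N$ there is a quadratic game in $\cG(\mu,L,\tau)$, with $z^*\ne z_0$, on which every sequence satisfying \eqref{eq:symmetric} obeys
\[
 \|z_N-z^*\|\ge\Big(\frac{\kappa^\gamma-1}{\kappa^\gamma+1}\Big)^{N}\|z_0-z^*\| .
\]
\end{proposition}

The proof is given in Appendix~\ref{app:symmetric}.

\subsection{Nonlinear Games Are Harder}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\tau\ge0$, $\kappa\ge21$ and $N\ge1$. For every deterministic first-order method making $N$ oracle calls there is a game in $\cG(\mu,L,\tau)$, with $3N+1$ variables per player and $z^*\neq z_0$, on which its output satisfies
\[
 \|\hat z-z^*\|\ge\frac1{\sqrt2}\exp\Big(-42\,N\,\kappa^{-\frac1{1+\cos\theta}}\Big)\|z_0-z^*\| .
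\]
\end{theorem}

For $\varepsilon\le1/2$ we have $\log(1/(\sqrt2\varepsilon))\ge\frac12\log(1/\varepsilon)$, so this implies the lower bound of Theorem~\ref{thm:main}. By translating and scaling, we may assume in this subsection that $z_0=0$, $L=21$ and $\mu=21/\kappa\le1$.

\paragraph{A Controlled Spring.}
Put $\sigma=\cos\theta$, $p=1+\sigma$ and $q=1-\sigma$, so that $pq/\sigma^2=\tau^2$. We extend the example of the introduction to the whole plane:
\begin{equation}\label{eq:W}
 W(d,t)=
 \begin{cases}
 \dfrac{|d|^{p}(\sigma t)^{q}}{p\sigma}, & \text{if } |d|<\sigma t,\\[3mm]
 \dfrac12\big(|d|+qt\big)_+^2-\dfrac{q}{2p}\,t^2, & \text{otherwise.}
 \end{cases}
\end{equation}

\begin{lemma}\label{lem:spring}
The function $W$ has the following properties.
\begin{enumerate}
\item[(a)] It is $C^1$ and $\tau$-coupled, and $|W_{dt}|\le1$ and $|W_{tt}|\le1$ almost everywhere.
\item[(b)] $W(d,0)=d^2/2$ and $\nabla W(0,0)=0$.
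\item[(c)] There are numbers $S\ge\max\{1,\mu^{-q/p}/4\}$ and $t_*$ such that $\max_t\{W(d,t)-\mu t^2/2\}=Sd^2/2$ for all $d$, with the maximum attained at $t=t_*|d|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau=0$, then $W=d^2/2$ and the claims are immediate. Assume that $0<q<1$.

On the ray $d=\sigma t>0$, both formulas in \eqref{eq:W} give $W=\sigma t^2/p$, $W_d=t$ and $W_t=q\sigma t/p$. The absolute value creates no kink, because $p>1$ and because $(|d|+qt)_+$ vanishes near $d=0$ when $t<0$. As $W$ is even in $d$ and positively homogeneous of degree two, it is $C^1$ and (b) holds.

Away from finitely many rays, and with $r=|d|/(\sigma t)$,
\[
 \big(W_{dd},\,|W_{dt}|,\,-W_{tt}\big)=
 \begin{cases}
 \big(r^{-q},\ q\,r^{\sigma},\ q\sigma^2r^{p}/p\big), & |d|<\sigma t,\\
 \big(1,\ q,\ q\sigma^2/p\big), & |d|>\max\{\sigma t,-qt\},\\
 \big(0,\ 0,\ q/p\big), & |d|<-qt .
 \end{cases}
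\]
These functions are locally integrable since $q<1$. They are the distributional derivatives since $\nabla W$ is continuous. In each of the three cases $W_{dt}^2=\tau^2W_{dd}|W_{tt}|$, which proves (a).

In (c), the form of the maximum and of the maximizer follows from evenness and homogeneity. Taking $t=0$ gives $S\ge1$. Next, we claim that $W(1,t)\ge t^q/2$ for all $t\ge0$. If $t>1/\sigma$, then $W(1,t)=\sigma^{-\sigma}t^q/p\ge t^q/2$. If $0\le t\le1/\sigma$, then
\[
 W(1,t)=\frac12+qt-\frac{q\sigma^2t^2}{2p}\ge\frac{1+qt}{2}\ge\frac{t^q}{2}.
\]
Choosing $t=(2\mu)^{-1/p}$ now yields $S\ge t^q-\mu t^2=t^q/2\ge\mu^{-q/p}/4$.
\end{proof}

\paragraph{The Chain.}
We first fix the decay rate of the solution. By the intermediate value theorem, there is $\omega\in(0,\mu/2]$ such that
\begin{equation}\label{eq:dispersion}
 (S-1)\,\omega\,\zeta=\mu-2\omega,\qquad\text{where }\zeta=1+\frac{\mu-2\omega}{8}.
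\end{equation}
Since $\zeta\ge1$, we have $\omega\le\mu/(S+1)\le4\mu^{2/p}$. Define $\rho\in(0,1)$ by $\rho+\rho^{-1}-2=\omega$. The inequality $2\cosh s-2\ge s^2$ gives
\begin{equation}\label{eq:rho}
 \log(1/\rho)\le\sqrt\omega\le2\mu^{1/p}\le42\,\kappa^{-1/p}.
\end{equation}

Let $n=2N$, and define the $n\times n$ matrix $\mD$ by $(\mD u)_j=u_j-u_{j+1}$ for $j<n$ and $(\mD u)_n=\sqrt{1-\rho}\,u_n$. The matrix $\mD^\top\mD$ is tridiagonal, and $\|\mD\|\le2$. A direct calculation shows that the vector $\bar\rho=(\rho,\rho^2,\dots,\rho^n)$ satisfies
\begin{equation}\label{eq:geometric}
 \mD^\top\mD\bar\rho=-\omega\bar\rho+(1-\rho)e_1 .
\end{equation}
Put $a=2(1-\rho)$ and $b=(S-1)\zeta(1-\rho)$. For $x,u,y\in\R^n$, define
\begin{align*}
 \Phi(x,u;y)&=\sum_{j=1}^nW\big((\mD u)_j,y_j\big)
 +\Big[4\|u-x\|^2+\|\mD x\|^2-\tfrac12\|\mD u\|^2\Big]-ax_1-bu_1,\\
 f_0(x,y)&=\min_{u}\Phi(x,u;y).
\end{align*}

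\begin{lemma}\label{lem:member}
The function $f_0$ is $\tau$-coupled and has a $20$-Lipschitz gradient.
\end{lemma}

\begin{proof}
The quadratic form in brackets is nonnegative, hence convex, because
\[
 \tfrac12\|\mD u\|^2\le\|\mD x\|^2+\|\mD(u-x)\|^2\le\|\mD x\|^2+4\|u-x\|^2 .
\]
Replace $W$ by a mollification, which still satisfies Lemma~\ref{lem:spring}(a). By Lemma~\ref{lem:closure}(a), $\Phi$ is then a smooth $\tau$-coupled game between $(x,u)$ and $y$. Its second derivatives satisfy
\[
 \Phi_{uu}\succeq4\mI,\quad \Phi_{xx}\preceq16\mI,\quad \Phi_{xu}=-8\mI,\quad
 \Phi_{xy}=0,\quad \|\Phi_{uy}\|\le2,\quad\|\Phi_{yy}\|\le1 .
\]
By Lemma~\ref{lem:closure}(b), the minimum over $u$ is $\tau$-coupled, with $\|\mA\|\le16$, $\|\mB\|\le4$ and $\|\mC\|\le2$. So its Hessian has norm at most $20$.

As the mollification is removed, $\Phi$ and $\nabla\Phi$ converge locally uniformly. By the uniform strong convexity in $u$, so do the minimizers and the minima. Lemma~\ref{lem:closure}(a) completes the proof.
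\end{proof}

Let $E_k\subseteq\R^n$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$. Although $f_0$ is defined by a minimization over the entire chain, one query reveals only one new link.

\begin{lemma}\label{lem:chain}
If $0\le k<n$ and $x,y\in E_k$, then $\nabla f_0(x,y)\in E_{k+1}\times E_{k+1}$.
\end{lemma}

\begin{proof}
For $j>k$ we have $y_j=0$, so the term $W((\mD u)_j,y_j)$ cancels against $-\frac12(\mD u)_j^2$ by Lemma~\ref{lem:spring}(b). A variable $u_j$ with $j\ge k+2$ therefore enters $\Phi$ only through the term $4u_j^2$. Hence the minimizing $u$ lies in $E_{k+1}$. By the envelope theorem,
\[
 \nabla_xf_0=8(x-u)+2\mD^\top\mD x-ae_1\in E_{k+1},
 \qquad \partial_{y_j}f_0=W_t\big((\mD u)_j,y_j\big).
\]
For $j\ge k+2$ the last expression is $W_t(0,0)=0$.
\end{proof}

\begin{lemma}\label{lem:tail}
The saddle point $z^\circ=(x^\circ,y^\circ)$ of $f_0+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ is nonzero, and its distance from $E_N\times E_N$ is at least $\rho^N\|z^\circ\|/\sqrt2$.
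\end{lemma}

\begin{proof}
The game $\Phi+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ is strongly convex in $(x,u)$ and strongly concave in $y$. The $(x,y)$-part of its saddle point is $z^\circ$. By Lemma~\ref{lem:spring}(c), maximizing over $y$ first leaves the convex quadratic
\[
 \frac{S-1}{2}\|\mD u\|^2+4\|u-x\|^2+\|\mD x\|^2+\frac\mu2\|x\|^2-ax_1-bu_1 .
\]
By \eqref{eq:geometric} and the choice of $a$ and $b$, its gradients in $x$ and $u$ at $(x,u)=(\bar\rho,\zeta\bar\rho)$ are
\[
 \big(8(1-\zeta)-2\omega+\mu\big)\bar\rho
 \qquad\text{and}\qquad
 \big(8(\zeta-1)-(S-1)\omega\zeta\big)\bar\rho .
\]
Both vanish by \eqref{eq:dispersion}. Thus $x^\circ=\bar\rho$ and $y^\circ=t_*\zeta\,\mD\bar\rho$.

It follows that $(x_j^\circ)^2+(y_j^\circ)^2=\big(1+t_*^2\zeta^2(1-\rho)^2\big)\rho^{2j}$ for $j<n$, while for $j=n$ the left side is at least the right side. The share of $\|z^\circ\|^2$ carried by the indices $j>N$ is therefore at least
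\[
 \frac{\rho^{2N}-\rho^{4N}}{1-\rho^{4N}}\ge\frac{\rho^{2N}}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For matrices $\mU,\mV\in\R^{(3N+1)\times n}$ with orthonormal columns, consider
\[
 f(x,y)=f_0(\mU^\top x,\mV^\top y)+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2 .
\]
By Lemma~\ref{lem:member}, $f\in\cG(\mu,21,\tau)$. Its saddle point is $z^*=(\mU x^\circ,\mV y^\circ)$.

We choose the columns while the method runs. Let $(x^{(i)},y^{(i)})$ be its $i$-th query, and regard the output as query $N+1$. After query $i$, choose the $i$-th column of $\mU$ orthogonal to the previous columns and to $x^{(1)},\dots,x^{(i)}$. At the end, choose the remaining columns orthogonal to all $N+1$ points. The dimension $n+N+1$ leaves room for this. Construct $\mV$ in the same way from the points $y^{(i)}$.

With these choices, $\mU^\top x^{(i)}$ and $\mV^\top y^{(i)}$ lie in $E_{i-1}$. By Lemma~\ref{lem:chain}, the answer to query $i$ depends only on the first $i$ columns, so the construction is consistent. The output satisfies $(\mU^\top\hat x,\mV^\top\hat y)\in E_N\times E_N$. Lemma~\ref{lem:tail} gives $\|\hat z-z^*\|\ge\rho^N\|z^*\|/\sqrt2$, and \eqref{eq:rho} concludes the proof.
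\end{proof}

\subsection{Relaxed Best Responses}\label{sec:response}

We turn to the upper bound. Fix a point $z_0=(x_0,y_0)$ and a number $\Lambda\ge4$, and put
\begin{equation}\label{eq:h}
 R=(\Lambda-1)\mu,\qquad h(x,y)=f(x,y)-\frac R2\|y-y_0\|^2 .
\end{equation}
The \emph{$\Lambda$-relaxed best response} to $y_0$ is the minimizer $\bar x$ of $\max_yh(x,y)$. As $\Lambda\to\infty$, it becomes the ordinary best response. The next lemma is the main estimate of this part. It involves neither $L$ nor any continuity of the Hessian.

\begin{lemma}\label{lem:response}
Let $f\in\cG(\mu,L,\tau)$, and suppose that $\delta=\tau\sqrt{\log\Lambda}\le1/48$. Then
\[
 \|\bar x-x^*\|^2\le384\,\delta\,\|F(z_0)\|^2/\mu^2 .
\]
\end{lemma}

\begin{proof}
Mollification keeps $f$ in the class and changes $F$ by a uniformly small amount. By \eqref{eq:error-bound}, it also changes the saddle points of $f$ and $h$ by a small amount. We may therefore assume that $f$ is smooth.

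\smallskip\noindent\emph{Step 1: a two-dimensional slice.}
Define
\[
 f_R(x,y)=\max_{y'}\Big\{f(x,y')-\frac R2\|y'-y\|^2\Big\}.
\]
By Lemma~\ref{lem:closure}(b), $f_R$ is smooth and $\tau$-coupled, and its blocks satisfy $\mA\succeq\mu\mI$ and $\mC\preceq R\mI$. Also $f_R\ge f$ and $f_R(x^*,\cdot)\le f(z^*)$, so $z^*$ is a saddle point of $f_R$ with value $f(z^*)$. The point $\bar x$ minimizes $f_R(\cdot,y_0)$.

Put $\Delta=\|F(z_0)\|^2/(2\mu)$. Strong convexity and strong concavity give
\[
 f(z^*)-f_R(\bar x,y_0)\le\max_yf(x_0,y)-\min_xf(x,y_0)\le\Delta .
\]
On the unit square, consider
\[
 \psi(s,t)=f_R\big(x^*+s(\bar x-x^*),\ y_0+t(y^*-y_0)\big)-f_R(\bar x,y_0).
\]
The convex function $\psi(\cdot,0)$ attains its minimum $0$ at $s=1$. By the saddle property, $\psi(s,1)\ge\psi(0,1)\ge\psi(0,t)$ for all $s$ and $t$. So $\psi$ is nonnegative on the edges $t=0$ and $t=1$, and by concavity it is nonnegative on the whole square. Together with $R\|y_0-y^*\|^2\le2\Lambda\Delta$, which follows from \eqref{eq:error-bound}, this gives
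\begin{equation}\label{eq:slice}
 \psi\ge0,\qquad\psi(0,t)\le\Delta,\qquad 0\le-\psi_{tt}\le2\Lambda\Delta,\qquad\psi_{st}^2\le\tau^2\psi_{ss}|\psi_{tt}| .
\end{equation}

\smallskip\noindent\emph{Step 2: an average height and an average slope.}
Let $w(s)=2(1-s)$ and $V(s)=(1-s)^2-(1-2s)_+^2$. Define
\[
 U(t)=\int_0^1\psi(s,t)\,w(s)\,ds,\qquad M(t)=\int_0^1\psi_s(s,t)\,V(s)\,ds .
\]
Integration by parts shows that $U(t)-M(t)=\int_0^1\psi(s/2,t)\,w(s)\,ds$. By convexity in $s$, this is at most $(\psi(0,t)+U(t))/2$. Hence
\begin{equation}\label{eq:UM}
 U(t)\le\Delta+2M(t).
\end{equation}
We have $V\ge0$ and $\int_0^1sV(s)\,ds=1/16$. Moreover, $\psi_s(s,0)\le0$ and $\psi_s(s,1)\ge\mu s\|\bar x-x^*\|^2$. Therefore
\begin{equation}\label{eq:ends}
 M(0)\le0,\qquad M(1)\ge\frac\mu{16}\|\bar x-x^*\|^2 .
\end{equation}
It remains to bound the total variation $\Gamma=\int_0^1|M'(t)|\,dt$.

\smallskip\noindent\emph{Step 3: the slope changes slowly.}
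Let $\chi(s)=s^2(1-s)^3$. One checks that $V(s)\le3s(1-s)^2$, so that $V^2/w\le\frac92\chi$. Both $\chi$ and $\chi'$ vanish at $0$ and $1$, and
\[
 \chi''(s)=(1-s)(2-16s+20s^2)\le3w(s).
\]
Since $\psi_{ss}\ge0$ and $\psi\ge0$, it follows that
\[
 \int_0^1\psi_{ss}\frac{V^2}{w}\,ds\le\frac92\int_0^1\psi\,\chi''\,ds\le16\,U(t).
\]
The coupling inequality in \eqref{eq:slice} and Cauchy--Schwarz now give
\begin{equation}\label{eq:Mprime}
 |M'(t)|\le\tau\Big(\int_0^1\psi_{ss}\frac{V^2}{w}\,ds\Big)^{1/2}\Big(\int_0^1|\psi_{tt}|\,w\,ds\Big)^{1/2}
 \le4\tau\sqrt{U(t)\,|U''(t)|}.
\end{equation}

Let $\bar U=\max_{[0,1]}U$ and $m(t)=t(1-t)+1/\Lambda$. By \eqref{eq:slice}, $U$ is nonnegative and concave, and $|U''|\le2\Lambda\Delta$. Hence
\[
 \int_0^1m\,|U''|\,dt\le2\int_0^1U\,dt-U(0)-U(1)+2\Delta\le2(\bar U+\Delta).
\]
On the other hand,
\[
 \int_0^1\frac{dt}{m(t)}\le2\int_0^{1/2}\frac{dt}{t/2+1/\Lambda}=4\log(1+\Lambda/4)\le4\log\Lambda .
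\]
Integrating \eqref{eq:Mprime} and applying Cauchy--Schwarz with the weight $m$, we obtain
\[
 \Gamma\le8\sqrt2\,\delta\sqrt{\bar U(\bar U+\Delta)}\le12\,\delta\,(\bar U+\Delta).
\]

Finally, \eqref{eq:UM} and $M(0)\le0$ give $\bar U\le\Delta+2\Gamma$. So $\Gamma\le24\delta(\Delta+\Gamma)$, and $\Gamma\le48\delta\Delta$ because $\delta\le1/48$. By \eqref{eq:ends}, $\mu\|\bar x-x^*\|^2\le16\Gamma\le768\,\delta\Delta$, which is the claim.
\end{proof}

\subsection{An Asymmetric Accelerated Method}\label{sec:method}

Lemma~\ref{lem:response} turns a small gradient into a much smaller distance. Regularization turns a small distance back into a small gradient. Our method combines the two steps, and carries out each by solving better-conditioned games.

Fix $L$ and $\tau$, and write $\cG_\mu=\cG(\mu,L+\mu,\tau)$. Adding $\frac r2\|x-x'\|^2-\frac r2\|y-y'\|^2$ to a game maps $\cG_\mu$ into $\cG_{\mu+r}$. One oracle call for the new game costs one call for the old one.

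\begin{definition}
A \emph{$\mu$-solver} is a method that, for every game in $\cG_\mu$ and every starting point $z$, returns a point $z'$ with $\|F(z')\|\le\frac{\mu}{16}\|z-z^*\|$.
\end{definition}

By \eqref{eq:error-bound}, the output of a solver also satisfies $\|z'-z^*\|\le\frac1{16}\|z-z^*\|$.

\begin{lemma}\label{lem:reg}
Let $f\in\cG_\mu$. Let $\Reg(z)$ be the output of a $16\mu$-solver started at $z$ on the game with operator $F+15\mu(\,\cdot-z)$. Then $\|F(\Reg(z))\|\le17\mu\|z-z^*\|$.
\end{lemma}

\begin{proof}
Let $\tilde z$ be the zero of the regularized operator, and let $d=\|z-\tilde z\|$. Monotonicity of $F$ gives $\langle z-\tilde z,\tilde z-z^*\rangle\ge0$, so $d\le\|z-z^*\|$. At $z'=\Reg(z)$ the regularized operator has norm at most $\mu d$, and $\|z'-z\|\le17d/16$. Hence $\|F(z')\|\le\mu d+15\mu\cdot17d/16\le17\mu d$.
\end{proof}

A relaxed best response solves a minimization problem, so it can be computed at the accelerated rate. The next lemma is proved in Appendix~\ref{app:inner}.

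\begin{lemma}\label{lem:inner}
Let $f\in\cG_\mu$ and $\Lambda\ge4$. With $k$ calls to a $\Lambda\mu$-solver and $k$ further oracle calls, one can compute a point $\hat x$ whose distance from the $\Lambda$-relaxed best response to $y_0$ satisfies
\[
 \|\hat x-\bar x\|^2\le2e^{-k/\sqrt\Lambda}\,\|F(z_0)\|^2/\mu^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that every game in $\cG(\mu,L,\tau)$ can be solved to relative accuracy $\varepsilon\le1/2$, from any starting point, by a deterministic method with $O(\kappa^{1/2+c_0\tau^2}\log(1/\varepsilon))$ oracle calls. The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $\Lambda_0=\exp(10^{-24}/\tau^2)$, with $\Lambda_0=\infty$ if $\tau=0$. Let $c_0=10^{24}\log176$ and $\beta=\frac12+c_0\tau^2$. If $\Lambda_0<4$, then $\beta>1$, and Extra-Gradient already needs only $O(\kappa\log(1/\varepsilon))$ calls \cite{Tseng,MOP}. Assume that $\Lambda_0\ge4$.

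\smallskip\noindent\emph{The solver.}
We construct a $\mu$-solver for every $\mu\le L$, and denote its cost by $T(\mu)\ge1$. If $L/\mu\le16$, the games in $\cG_\mu$ have condition number at most $17$. Gradient Descent/Ascent with step $1/(289\mu)$ then gives a solver whose cost is an absolute constant $c_1$.

If $L/\mu>16$, put $\Lambda=\min\{\Lambda_0,L/\mu\}$ and proceed as follows from the starting point $z$.
\begin{enumerate}
\item Compute $z_0=(x_0,y_0)=\Reg(z)$.
\item Compute $\hat x$ from $z_0$ by Lemma~\ref{lem:inner}, with $k=\lceil21\sqrt\Lambda\rceil$.
\item Compute $\hat y$ from $z_0$ in the same way with the players exchanged, that is, for the game $(y,x)\mapsto-f(x,y)$.
\item Return $z'=\Reg(\hat x,\hat y)$.
\end{enumerate}
The recursion terminates, since each recursive call multiplies $\mu$ by at least $4$ and keeps it at most $L$.

\smallskip\noindent\emph{Correctness.}
We have $\tau\sqrt{\log\Lambda}\le10^{-12}$. Lemmas~\ref{lem:response} and~\ref{lem:inner} give
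\[
 \|\hat x-x^*\|\le\big(2\cdot10^{-5}+4\cdot10^{-5}\big)\|F(z_0)\|/\mu ,
\]
and the same bound holds for $\|\hat y-y^*\|$. So $\|(\hat x,\hat y)-z^*\|\le10^{-4}\|F(z_0)\|/\mu$. Applying Lemma~\ref{lem:reg} twice,
\[
 \|F(z')\|\le17^2\cdot10^{-4}\,\mu\|z-z^*\|\le\frac\mu{16}\|z-z^*\| .
\]

\smallskip\noindent\emph{Cost.}
Since $k\le22\sqrt\Lambda$,
\[
 T(\mu)\le2\,T(16\mu)+88\sqrt\Lambda\;T(\Lambda\mu).
\]
We show by induction that $T(\mu)\le176\,c_1(L/\mu)^\beta$. It suffices to check that each of the two terms is at most half of this bound.
\begin{itemize}
\item For the first term, this follows from $2\cdot16^{-\beta}\le\frac12$.
\item If $\Lambda=L/\mu$, the second term is at most $88\,c_1\sqrt{L/\mu}$.
\item If $\Lambda=\Lambda_0$, the bound on the second term follows from $88\,\Lambda_0^{1/2-\beta}=\frac12$.
\end{itemize}

Finally, $\cG(\mu,L,\tau)\subseteq\cG_\mu$, and each call to the solver divides the distance from $z^*$ by at least $16$. So $\lceil\log_{16}(1/\varepsilon)\rceil$ calls suffice.
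\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with the bound for Extra-Gradient, prove Theorem~\ref{thm:main}. Corollary~\ref{cor:main} follows by comparison with Propositions~\ref{prop:quadratic} and~\ref{prop:symmetric}, with $\tau_0=1/(16c_0)$.

\section{Future Directions}

Under bounded relative coupling, the complexity of nonlinear games is not determined by that of quadratic games. For small coupling it lies strictly between the quadratic complexity and that of symmetric methods. Several questions remain open:

\begin{itemize}
\item Is $1/(1+\cos\theta)$ the exact exponent? It is smaller than $\pi/(2\pi-2\theta)$ for every $\theta\in(0,\pi/2)$, so a matching method would beat all symmetric methods for every fixed $\tau>0$.
\item Can a single-loop, time-invariant method achieve the exponent $\frac12+O(\tau^2)$, with a moderate constant?
\item Does the lower bound hold for randomized methods?
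\item Does the upper bound extend to constrained games, or to games with more than two players?
\end{itemize}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:closure}}\label{app:closure}

\begin{proof}
(a) For fixed $\xi$ and $v$, the conditions $\xi^\top\mA\xi\ge0$, $v^\top\mC v\ge0$ and \eqref{eq:coupling} are homogeneous linear inequalities in the Hessian. They therefore pass to sums, mollifications and distributional limits. So do the bounds $-L\mI\preceq\nabla^2f\preceq L\mI$ under limits, and these bounds characterize an $L$-Lipschitz gradient. A linear substitution replaces $\xi$ and $v$ by $\mU\xi$ and $\mV v$. Adding a convex function of $x$ or a concave function of $y$ increases $\mA$ or $\mC$ and leaves $\mB$ unchanged.

(b) Smoothness and \eqref{eq:schur} follow from the implicit function theorem. Write $\mA_\Phi,\mB_\Phi,\mC_\Phi$ for the blocks of $\Phi$ as a game between $(x,u)$ and $y$. Given $\xi$, let $\tilde\xi=(\xi,-\Phi_{uu}^{-1}\Phi_{ux}\xi)$. By \eqref{eq:schur},
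\[
 \xi^\top\mA\xi=\tilde\xi^\top\mA_\Phi\tilde\xi,\qquad
 \xi^\top\mB v=\tilde\xi^\top\mB_\Phi v,\qquad
 \mC\succeq\mC_\Phi .
\]
So the defining inequalities for $\Phi$ at $(\tilde\xi,v)$ imply those for the minimum at $(\xi,v)$. Exchanging the players and the sign of $\Phi$ gives the statement for maximization.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:symmetric}}\label{app:symmetric}

\begin{proof}
Let $\Omega\subset\mathbb{C}$ be the closed lens consisting of $\mu$, $L$, and the points $\lambda$ with $\big|\arg\frac{\lambda-\mu}{L-\lambda}\big|\le\theta$. It lies in the disk with diameter $[\mu,L]$ and in the sector $|\arg(\lambda-\mu)|\le\theta$. Hence, for $\lambda=a+ib\in\Omega$, the scalar game $\frac a2x^2+bxy-\frac a2y^2$ belongs to $\cG(\mu,L,\tau)$. Its Jacobian $\mJ_\lambda$ is $|\lambda|$ times a rotation, and $\|P(\mJ_\lambda)z\|=|P(\lambda)|\,\|z\|$ for every real polynomial $P$.

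The function $\xi(\lambda)=\big(\frac{\lambda-\mu}{\lambda-L}\big)^\gamma$ maps the complement of $\Omega$ in the Riemann sphere conformally onto the right half-plane, with $\xi(\infty)=1$ and $\xi(0)=\kappa^{-\gamma}$. Let $P$ have degree at most $N$ and $P(0)=1$. The maximum principle, applied to $P\cdot\big(\frac{1-\xi}{1+\xi}\big)^N$ outside $\Omega$, gives
\[
 \max_\Omega|P|\ge\varrho^N,\qquad\text{where }\varrho=\frac{\kappa^\gamma-1}{\kappa^\gamma+1}.
\]
By the minimax theorem, there is a probability measure $\nu$ on $\Omega$ with $\int|P|^2d\nu\ge\varrho^{2N}$ for all such real $P$. Only finitely many moments of $\nu$ matter. By Carath\'eodory's theorem we may therefore take $\nu$ to consist of finitely many atoms $\lambda_i$ with masses $\nu_i$.

Take the direct sum of the corresponding scalar games, translated so that the $i$-th block of $z_0-z^*$ has squared norm $\nu_i$. Under \eqref{eq:symmetric} we have $z_N-z^*=P(\mJ)(z_0-z^*)$ for a real polynomial $P$ of degree at most $N$ with $P(0)=1$. Hence $\|z_N-z^*\|^2=\int|P|^2d\nu\ge\varrho^{2N}$, while $\|z_0-z^*\|=1$.
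\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

\begin{proof}
Let $R$ and $h$ be as in \eqref{eq:h}. Put $\varphi(x)=\max_yh(x,y)$ and $\alpha=\Lambda^{-1/2}\le\frac12$. We maintain a triple $(x,y,v)$, initially $(x_0,y_0,x_0)$. One step is as follows.
\begin{enumerate}
\item Put $w=(x+\alpha v)/(1+\alpha)$.
\item Run the $\Lambda\mu$-solver from $(w,y)$ on the game $(x',y')\mapsto h(x',y')+\frac R2\|x'-w\|^2$, which lies in $\cG_{\Lambda\mu}$. Call its output $(x^+,y^+)$.
\item Evaluate $g=\nabla_xh(x^+,y^+)$ and put $v^+=(1-\alpha)v+\alpha x^+-\frac\alpha\mu g$.
\end{enumerate}
After $k$ steps we return $\hat x=v$.

\smallskip\noindent\emph{Accuracy of one solve.}
Write $e=\nabla_yh(x,y)$ and $e^+=\nabla_yh(x^+,y^+)$, and let $d^2=\|x^+-w\|^2+\|y^+-y\|^2$. The solver divides the distance from the saddle point of its game by at least $16$, so the initial distance is at most $16d/15$. Its guarantee therefore gives
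\begin{equation}\label{eq:residual}
 \|g+R(x^+-w)\|^2+\|e^+\|^2\le\Big(\frac{\Lambda\mu}{15}\Big)^2d^2\le\frac{R^2}{9}d^2 .
\end{equation}

\smallskip\noindent\emph{The potential.}
Put $H=h(x,y)+\|e\|^2/R$. Since $h$ is $R$-strongly concave in $y$,
\begin{equation}\label{eq:H}
 h(x,y')\le H-\frac R4\|y'-y\|^2\qquad\text{for all }y' .
\end{equation}
In particular, $H\ge\varphi(x)\ge\varphi(\bar x)$. We show that
\[
 \mathcal{E}=H-\varphi(\bar x)+\frac\mu2\|v-\bar x\|^2
\]
is multiplied by at most $1-\alpha$ in each step.

Write $h^+=h(x^+,y^+)$. Strong convexity of $h(\cdot,y^+)$, together with \eqref{eq:H} and $h(\bar x,y^+)\le\varphi(\bar x)$, gives
\begin{align*}
 h^+&\le H-\frac R4\|y^+-y\|^2+\langle g,x^+-x\rangle,\\
 h^+&\le\varphi(\bar x)+\langle g,x^+-\bar x\rangle-\frac\mu2\|x^+-\bar x\|^2 .
\end{align*}
Expanding the square and using convexity of the squared norm,
\[
 \frac\mu2\|v^+-\bar x\|^2\le(1-\alpha)\frac\mu2\|v-\bar x\|^2+\alpha\frac\mu2\|x^+-\bar x\|^2
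 -\alpha\big\langle g,(1-\alpha)v+\alpha x^+-\bar x\big\rangle+\frac{\alpha^2}{2\mu}\|g\|^2 .
\]
Add these three inequalities with weights $1-\alpha$, $\alpha$ and $1$. The inner products sum to $(1-\alpha^2)\langle g,x^+-w\rangle$. Since $\alpha^2/\mu=(1-\alpha^2)/R$, completing the square yields
\[
 \mathcal{E}^+-(1-\alpha)\mathcal{E}\le\frac{\|e^+\|^2}{R}-(1-\alpha)\frac R4\|y^+-y\|^2
 +\frac{1-\alpha^2}{2R}\Big(\|g+R(x^+-w)\|^2-R^2\|x^+-w\|^2\Big).
\]
By \eqref{eq:residual} and $\alpha\le\frac12$, the right side is at most $(\frac19-\frac18)Rd^2\le0$.

\smallskip\noindent\emph{The initial value.}
We have $\varphi(\bar x)\ge\min_xf(x,y_0)\ge f(z_0)-\|\nabla_xf(z_0)\|^2/(2\mu)$ and $R\ge2\mu$. So initially $H-\varphi(\bar x)\le\|F(z_0)\|^2/(2\mu)$. Strong convexity of $\varphi$ also gives
\[
 \frac\mu2\|x_0-\bar x\|^2\le\varphi(x_0)-\varphi(\bar x)\le H-\varphi(\bar x).
\]
Hence $\mathcal{E}\le\|F(z_0)\|^2/\mu$ at the start. After $k$ steps, $\frac\mu2\|v-\bar x\|^2\le e^{-\alpha k}\|F(z_0)\|^2/\mu$, as claimed.
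\end{proof}

\end{document}
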